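# SHORT PROOFS THAT CLASSIFICATION SURVIVES GENERATIVE COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a symmetric binary Gaussian mixture is repeatedly refitted to its own samples, its covariance matrix tends to zero. Anonymous (2026) showed that the regularized linear discriminant classifier nevertheless has limiting expected risk strictly below $1/2$. They also showed that the terminal mean vector is asymptotically Student $t$ with four degrees of freedom. We give short, elementary proofs of both theorems under the original hypotheses. The risk inequality follows from the polarization identity, once the classifier is rescaled to have the same covariance as the test point. The Student limit follows from a two-sided inequality between consecutive negative moments of one scalar random variable. This inequality replaces a functional central limit theorem, the Feynman–Kac formula and a Bessel equation. We also recover the remaining theorems of that paper, with a sharper bound at high signal-to-noise ratio.

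## 1 INTRODUCTION

A generative model trained on the output of its predecessors tends to lose variability, an effect known as *model collapse* (Shumailov et al., 2024). Anonymous (2026), which we call the *source paper*, asks whether a classifier built from such a model must also become useless. For iterative maximum likelihood estimation (MLE) in a binary Gaussian mixture, its answer is no.

The main theorem of the source paper, Theorem 4.1, says that the limiting expected risk is less than $1/2$. Its most demanding result, Theorem 5.1, identifies the large-sample law of the surviving mean vector and takes about fifteen pages to prove. We prove both from the definition of the training procedure, using only the textbook facts in Appendix A. Our theorems carry the same numbers as their counterparts in the source paper.

The simplifications are the following.

- **One projection gives the terminal law.** In Section 3, a scalar recursion yields covariance collapse, convergence of the mean and the law of its limit together. Wishart matrices, martingale convergence and the orthogonal-invariance argument are not needed.
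- **Polarization gives the main theorem.** In Section 4.2, a correct classification becomes the event that one Gaussian vector is longer than an independent one with the same covariance and a shrunken mean. This replaces the density formula for products of Gaussians, the analysis of their conditional signs, and the separate argument for strictness.
- **One inequality gives the Student limit.** In Section 5, we bound the integral of $x^{-k-1}$ over an interval by its endpoint values. Taking expectations determines all the limiting negative moments of the mixing variable. No continuous-time process appears.

### 1.1 Related work

**Gaussian model collapse.** Variance collapse was established by Alemohammad et al. (2024), Bertrand et al. (2024) and Shumailov et al. (2024). The normal and chi-squared recursion that we use is standard; see Suresh et al. (2024). From the source paper we take the theorem statements and several ideas: projecting the recursion onto a line, writing the terminal mean as a Gaussian scale mixture, expressing the risk through an inner product, and diagonalizing the covariance. Each step is proved afresh here. We know of no other proof of its Theorems 4.1 and 5.1.

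**Gaussian inner products.** Reducing a misclassification probability to a comparison of noncentral chi-squared variables is classical (John, 1961; Moran, 1975). Das Gupta (1974) studies monotonicity properties of inner products of Gaussian vectors with proportional means and identity covariance. We apply this classical device after a rescaling. We must allow a general covariance, because whitening would change the inner product. The norm comparison in our proof is a strict form of a special case of the inequality of Anderson (1955), and we prove it directly.

**Perpetuities.** The inverse gamma law for the integral of geometric Brownian motion, and its role as a limit of discrete perpetuities, go back to Dufresne (1990). The source paper proves convergence to this integral and then rederives its law. Pirjol & Zhu (2016) obtain the law from discrete sums with lognormal factors. For exponential functionals of Lévy processes, an exact recursion links consecutive moments (Carmona et al., 1997; Bertoin & Yor, 2005). Our inequality (5.1) is a discrete counterpart of that recursion. Since it holds at finite sample size, it proves convergence and identifies the limit in one step.

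## 2 PROBLEM FORMULATION

Let $\mathbb P_{(\mu,\Sigma)}$ be the law of $(X,Y)$, where $Y$ is uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N_d(Y\mu,\Sigma)$. Throughout, the true mean $\mu_\star$ is nonzero, the true covariance $\Sigma_\star$ is positive definite, and the sample size satisfies $n\ge d+1$.

### 2.1 Iterative MLE with discarded data

Set $(\mu_0,\Sigma_0)=(\mu_\star,\Sigma_\star)$. At generation $t$, draw $n$ fresh independent samples $(X_i,Y_i)$ from $\mathbb P_{(\mu_t,\Sigma_t)}$ and put

$$
\mu_{t+1}=\frac1n\sum_{i=1}^nY_iX_i,\qquad
\Sigma_{t+1}=\frac1n\sum_{i=1}^n(X_i-Y_i\mu_{t+1})(X_i-Y_i\mu_{t+1})^\top. \tag{2.1}
$$

Since $Y_i^2=1$, these are the sample mean and sample covariance of the vectors $Y_iX_i$. Given the past, those vectors are i.i.d. $\mathcal N_d(\mu_t,\Sigma_t)$. Almost surely, $n\ge d+1$ independent points drawn from a density lie in no affine hyperplane. By induction, every $\Sigma_t$ is therefore almost surely positive definite.

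### 2.2 Risk of a linear classifier

The classifier $f_w$ predicts $+1$ when $w^\top x\ge0$ and $-1$ otherwise. Its risk is $\mathcal R(f_w)=\mathbb P\{f_w(X)\ne Y\}$, where the test pair $(X,Y)\sim\mathbb P_{(\mu_\star,\Sigma_\star)}$ is independent of the training data. Write

$$
U:=YX\sim\mathcal N_d(\mu_\star,\Sigma_\star).
$$

The prediction is correct if $w^\top U>0$ and wrong if $w^\top U<0$. We denote the Bayes risk by $\mathcal R_\star$.

## 3 GENERATIVE COLLAPSE THROUGH ONE PROJECTION

Let $A_0,A_1,\dots$ be independent, each with law $\chi^2_{n-1}/n$, and define

$$
S_n:=\frac1n\,(1+A_0+A_0A_1+A_0A_1A_2+\cdots). \tag{3.1}
$$

Then $S_n\ge1/n$ and $\mathbb ES_n=\frac1n\sum_{t\ge0}(1-1/n)^t=1$. In particular, $S_n$ is almost surely finite.

**Theorem 3.1** (Collapse and terminal law). *As $T\to\infty$, $\Sigma_T\to0$ almost surely, and $\mu_T$ converges almost surely and in $L^2$ to a random vector $\mu_\infty=\mu_\infty(n)$. Moreover,*

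$$
\mu_\infty\overset d=\mu_\star+\sqrt{S_n}\,Z,\qquad Z\sim\mathcal N_d(0,\Sigma_\star)\text{ independent of }S_n. \tag{3.2}
$$

*In particular, $\mu_\infty$ has mean $\mu_\star$ and covariance $\Sigma_\star$, and it is almost surely nonzero.*

The proof is in Appendix B.

## 4 WHY DOES THE CLASSIFIER SURVIVE?

### 4.1 The limit of the regularized classifier

For $\delta>0$, the regularized plug-in linear discriminant direction is $w_T:=(\Sigma_T+\delta I_d)^{-1}\mu_T$. By Theorem 3.1, almost surely $w_T^\top U\to\mu_\infty^\top U/\delta\neq0$. Bounded convergence, applied to the indicator of an error, gives

$$
\lim_{T\to\infty}\mathbb E\,\mathcal R(f_{w_T})=\rho_n:=\mathbb P\{U^\top\mu_\infty\le0\}. \tag{4.1}
$$

### 4.2 Polarization shows that it beats random guessing

**Theorem 4.1** (Main theorem). *For every $\mu_\star\neq0$, every positive definite $\Sigma_\star$, every $n\ge d+1$ and every $\delta>0$,*

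$$
\lim_{T\to\infty}\mathbb E\,\mathcal R(f_{w_T})<\frac12.
$$

Only the direction of $\mu_\infty$ matters in (4.1). We may therefore condition on $S_n$ and divide the vector in (3.2) by $\sqrt{S_n}$. The result $V$ has the same covariance as $U$, so $U+V$ and $U-V$ are independent. The classification is correct when $U+V$ is the longer of the two, and $U+V$ has the larger mean. Appendix C.1 gives the proof.

For the high signal-to-noise regime, let $\Delta_\star^2=\mu_\star^\top\Sigma_\star^{-1}\mu_\star$ and let $\kappa$ be the condition number of $\Sigma_\star$.

**Theorem 4.2.** *Under the same hypotheses,*

$$
0\le\rho_n-\mathcal R_\star\le\rho_n\le\frac{(2+\sqrt d)\,\kappa}{\Delta_\star^2}.
$$

This sharpens the source paper's bound $O(d\kappa^2/\Delta_\star^2)$. The proof, in Appendix C.2, is an application of Chebyshev's inequality.

### 4.3 What if the covariance is known?

Suppose every generation samples with covariance $\Sigma_\star$ and updates only the mean. Call the resulting means $\mu_T^\circ$, and let $w_T^\circ=\Sigma_\star^{-1}\mu_T^\circ$.

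**Theorem 4.3.** *For fixed $n$, $\lim_{T\to\infty}\mathbb E\,\mathcal R(f_{w_T^\circ})=1/2$.*

For completeness, Appendix C.3 gives a condensed form of the source paper's argument.

## 5 LARGE-SAMPLE LAW FROM NEGATIVE MOMENTS

Let $t_d(\mu,\Sigma,\nu)$ denote the law of $\mu+N/\sqrt{Q/\nu}$, where $N\sim\mathcal N_d(0,\Sigma)$ and $Q\sim\chi^2_\nu$ are independent.

**Theorem 5.1.** *As $n\to\infty$, $\mu_\infty(n)\Rightarrow t_d\big(\mu_\star,\tfrac12\Sigma_\star,4\big)$.*

The limit has no fourth moment, so the method of moments cannot be applied to $\mu_\infty(n)$ directly. It does apply to $1/S_n$. With $m_k=\mathbb ES_n^{-k}$, splitting off the first term of (3.1) gives

$$
m_{k+1}\le c_k\,m_k\le a_{k+1}\,m_{k+1}, \tag{5.1}
$$

for explicit constants satisfying $c_k\to k+2$ and $a_{k+1}\to1$ as $n\to\infty$. Hence $m_k\to(k+1)!$, the $k$-th moment of a gamma variable of shape $2$. The proof is in Appendix D.

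## 6 DISCUSSION

The two central theorems depend on different features of the recursion. Theorem 4.1 uses nothing about the law of $S_n$ beyond $0<S_n<\infty$, since the classifier beats random guessing at every finite value of the mixing variable. Theorem 5.1 uses the first-order behavior of $\mathbb EA_0^{-k}$ and $\mathbb E\log A_0$, and these expansions fix the four degrees of freedom. Both proofs rely on the independence of the sample mean and sample variance, so they remain specific to Gaussian components.

## A PRELIMINARY FACTS

**Fact A.1** (Normal samples). Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(m,q)$ with $q>0$ and $n\ge2$, and let $\bar x$ be their average. Then $\sqrt{n/q}\,(\bar x-m)$ and $q^{-1}\sum_i(x_i-\bar x)^2$ are independent, with laws $\mathcal N(0,1)$ and $\chi^2_{n-1}$.

**Fact A.2** (Method of moments; Billingsley, 1995, Theorems 30.1 and 30.2). Suppose the moment generating function of $G$ is finite near zero and each $G_n$ has moments of all orders. If $\mathbb EG_n^k\to\mathbb EG^k$ for every integer $k\ge1$, then $G_n\Rightarrow G$.

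**Fact A.3** (Chi-squared moments). Let $A\sim\chi^2_{n-1}/n$. The gamma integral gives $\mathbb EA^s=(2/n)^s\,\Gamma(\frac{n-1}2+s)/\Gamma(\frac{n-1}2)$ for $s>-\frac{n-1}2$. Thus, for a fixed integer $k\ge1$ and $n>2k+1$,

$$
a_k:=\mathbb EA^{-k}=\prod_{j=1}^k\Big(1-\frac{2j+1}n\Big)^{-1}=1+\frac{k(k+2)}n+O(n^{-2}). \tag{A.1}
$$

The function $\psi=\Gamma'/\Gamma$ satisfies $\psi(x)=\log x-\frac1{2x}+O(x^{-2})$ (Abramowitz & Stegun, 1964, 6.3.18). Differentiating $\mathbb EA^s$ at $s=0$ therefore gives

$$
-\mathbb E\log A=\log\frac n2-\psi\Big(\frac{n-1}2\Big)=\frac2n+O(n^{-2}). \tag{A.2}
$$

## B PROOF FOR SECTION 3

**Proof of Theorem 3.1.** Fix $v\ne0$ and put $q_t=v^\top\Sigma_tv$. Given the past, the numbers $v^\top Y_iX_i$ of generation $t$ are i.i.d. $\mathcal N(v^\top\mu_t,q_t)$. By (2.1) and Fact A.1,

$$
v^\top\mu_{t+1}=v^\top\mu_t+\sqrt{q_t/n}\;\xi_t,\qquad q_{t+1}=q_tA_t, \tag{B.1}
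$$

where, given the past, $\xi_t\sim\mathcal N(0,1)$ and $A_t\sim\chi^2_{n-1}/n$ are independent. This conditional law does not depend on the past, so $\xi_0,A_0,\xi_1,A_1,\dots$ are mutually independent.

Since $\mathbb Eq_t=q_0(1-1/n)^t$ is summable, $q_t\to0$ almost surely. The increments of $v^\top\mu_t$ have $L^2$ norms $\sqrt{\mathbb Eq_t/n}$, which are also summable. Hence $v^\top\mu_t$ converges almost surely and in $L^2$. Letting $v$ range over the standard basis shows that $\mu_t$ converges in both senses and that $\operatorname{tr}\Sigma_t\to0$ almost surely. As $\Sigma_t$ is positive definite, $\Sigma_t\to0$.

Summing (B.1) gives

$$
v^\top\mu_\infty=v^\top\mu_\star+\sqrt{\frac{v^\top\Sigma_\star v}{n}}\;\sum_{t\ge0}\sqrt{A_0\cdots A_{t-1}}\;\xi_t .
$$

Conditionally on $(A_t)_{t\ge0}$, this is normal with mean $v^\top\mu_\star$ and variance $S_n\,v^\top\Sigma_\star v$. The variables $A_t$ depend on $v$, but their joint law does not. So the two sides of (3.2) have the same law along every $v$, and therefore the same characteristic function. The last assertions follow from (3.2) and $\mathbb ES_n=1$. ∎

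## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

In (4.1), replace $\mu_\infty$ by the right side of (3.2), taken independent of $U$. Condition on $S_n$ and multiply that vector by $s=S_n^{-1/2}>0$. It then suffices to prove, for every $s>0$, that

$$
\mathbb P\{U^\top V>0\}>\tfrac12\quad\text{for independent }U\sim\mathcal N_d(\mu_\star,\Sigma_\star),\ V\sim\mathcal N_d(s\mu_\star,\Sigma_\star).
$$

An orthogonal change of coordinates preserves $U^\top V$, so we may assume that $\Sigma_\star$ is diagonal.

**Step 1: polarization.** The vectors $W^\pm=U\pm V$ are jointly Gaussian with cross-covariance $\Sigma_\star-\Sigma_\star=0$. They are therefore independent, and

$$
W^\pm\sim\mathcal N_d\big((1\pm s)\mu_\star,\,2\Sigma_\star\big),\qquad 4\,U^\top V=\|W^+\|^2-\|W^-\|^2 .
$$

Let $F$ be the distribution function of $\|W^-\|$. It is continuous and strictly increasing on $[0,\infty)$, and

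$$
\mathbb P\{U^\top V>0\}=\mathbb EF(\|W^+\|),\qquad \tfrac12=\mathbb EF(\|W^-\|). \tag{C.1}
$$

**Step 2: comparison of the norms.** Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. For $x>0$, the probability $\mathbb P\{|\mathcal N(a,\sigma^2)|\le x\}$ is even in $a$. Its derivative in $a$ is $\varphi(x+a)-\varphi(x-a)$, which is negative for $a>0$.

Since $1+s>|1-s|$, each quantile of $|W_j^+|$ is thus at least the corresponding quantile of $|W_j^-|$. The inequality is strict when $\mu_{\star,j}\neq0$, which holds for some $j$. The coordinates of each vector are independent, so we may generate both lists of absolute values by applying these quantile functions to the same $d$ independent uniform variables. In this coupling, $\|W^+\|>\|W^-\|$ almost surely. Hence $\mathbb EF(\|W^+\|)>\mathbb EF(\|W^-\|)$, and (C.1) completes the proof. ∎

### C.2 Proof of Theorem 4.2

No classifier has risk below $\mathcal R_\star$, so $0\le\rho_n-\mathcal R_\star\le\rho_n$.

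The vectors $U$ and $\mu_\infty$ are independent, and each has mean $\mu_\star$ and covariance $\Sigma_\star$. Their inner product therefore has mean $\|\mu_\star\|^2$ and second moment $\operatorname{tr}[(\Sigma_\star+\mu_\star\mu_\star^\top)^2]$. Put $x=\lambda_{\max}(\Sigma_\star)/\|\mu_\star\|^2$. Chebyshev's inequality gives

$$
\rho_n\le\frac{2\mu_\star^\top\Sigma_\star\mu_\star+\operatorname{tr}(\Sigma_\star^2)}{\|\mu_\star\|^4}\le2x+dx^2 .
$$

As also $\rho_n\le1$, we obtain $\rho_n\le2x+\min\{1,dx^2\}\le(2+\sqrt d)\,x$. Finally, $\Delta_\star^2\le\|\mu_\star\|^2/\lambda_{\min}(\Sigma_\star)$ gives $x\le\kappa/\Delta_\star^2$. ∎

### C.3 Proof of Theorem 4.3

The increments of $\mu_T^\circ$ are i.i.d. $\mathcal N_d(0,\Sigma_\star/n)$. Hence $\sqrt{n/T}\,\mu_T^\circ\overset d=\sqrt{n/T}\,\mu_\star+Z$, where $Z\sim\mathcal N_d(0,\Sigma_\star)$ is independent of $U$. The variable $U^\top\Sigma_\star^{-1}Z$ is symmetric and almost surely nonzero. By bounded convergence, the expected risk tends to $\mathbb P\{U^\top\Sigma_\star^{-1}Z<0\}=1/2$. ∎

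## D PROOF FOR SECTION 5

**Proof of Theorem 5.1.** Write $S=S_n$ and $A=A_0$. By (3.1),

$$
S=\frac1n+AS',
$$

where $S'$ has the law of $S$ and is independent of $A$. Since $S\ge1/n$ and $\mathbb ES=1$, the moments $m_k=\mathbb ES^{-k}$ are positive and finite, and $\log S$ is integrable.

**Step 1: the moment inequality.** Fix an integer $k\ge0$ and let $n>2k+3$. The function $x^{-k-1}$ is decreasing, and the interval $[AS',S]$ has length $1/n$. Therefore

$$
S^{-k-1}\;\le\;n\int_{AS'}^{S}x^{-k-1}\,dx\;\le\;(AS')^{-k-1}. \tag{D.1}
$$

The middle term is $\frac nk\big((AS')^{-k}-S^{-k}\big)$ for $k\ge1$, and $n(\log S-\log S'-\log A)$ for $k=0$. Its expectation is thus $c_km_k$, where

$$
c_0=-n\,\mathbb E\log A,\qquad c_k=\frac nk\,(a_k-1)\quad(k\ge1).
$$

Taking expectations in (D.1) gives $m_{k+1}\le c_km_k\le a_{k+1}m_{k+1}$, which is (5.1).

**Step 2: the limit.** By (A.1) and (A.2), $c_k\to k+2$ and $a_{k+1}\to1$ as $n\to\infty$. So $m_{k+1}/m_k\to k+2$ for every $k\geq0$. Since $m_0=1$,

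$$
\mathbb ES_n^{-k}\longrightarrow(k+1)!=\int_0^\infty g^k\cdot g\,e^{-g}\,dg .
$$

Let $G$ have density $ge^{-g}$ on $(0,\infty)$ and be independent of $Z$. Its moment generating function is finite on $(-\infty,1)$, so Fact A.2 gives $1/S_n\Rightarrow G$. As $G>0$ almost surely, (3.2) and the continuous mapping theorem yield

$$
\mu_\infty(n)\;\Rightarrow\;\mu_\star+\frac Z{\sqrt G}=\mu_\star+\frac{Z/\sqrt2}{\sqrt{2G/4}} .
$$

Here $Z/\sqrt2\sim\mathcal N_d(0,\tfrac12\Sigma_\star)$ and $2G\sim\chi^2_4$ are independent, so the limit law is $t_d(\mu_\star,\tfrac12\Sigma_\star,4)$. ∎
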